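# ON THE EFFICIENCY INDICES OF THE ALEFELD–POTRA–SHI ENCLOSING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enclosing methods of Alefeld, Potra, and Shi take $k$ interpolation steps and one double-length secant step per iteration. Their orders were estimated from below, and the estimates singled out $k=2$ as optimal. For the quadratic family, at simple roots of $C^3$-functions, we find the exact worst-case R-order of the diameters for every $k$. The best choice is $k=5$, with efficiency index $1.6509\ldots$, and no rule for varying $k$ does better in the worst case. For the inverse cubic family, at simple roots of $C^4$-functions, the worst-case index is exactly $1.7053\ldots$ for $k=2$ (Algorithm 748, whose published index is $1.6686\ldots$) and $1.7478\ldots$ for $k=3$. The latter exceeds the index $1.7282\ldots$ obtained by Shi. As $k\to\infty$, the worst-case index of this family tends to $1.8392\ldots$ without ever reaching it.

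## 1. Introduction

In [3], Alefeld, Potra, and Shi, continuing the work of [2], studied methods that start from an interval $[a,b]$ with $f(a)f(b)<0$ and produce nested intervals $[a_n,b_n]$ around a zero $x_*$ of $f$. They measured the speed of a method by the R-order of the diameters

$$\varepsilon_n=b_n-a_n. \tag{1}$$

An iteration consists of $k$ steps of quadratic interpolation, one secant step of double length, and a bisection that is asymptotically skipped. At a simple zero of a $C^3$-function they obtained

$$\varepsilon_{n+1}=O(\varepsilon_n^{2k}\varepsilon_{n-1}). \tag{2}$$

The efficiency index is therefore at least $(k+\sqrt{1+k^2})^{1/(k+1)}$. This expression has its maximum $1.618\ldots$ at $k=2$, and in [3, §6] that choice is called optimal.

The same authors later replaced quadratic by inverse cubic interpolation. The result is the widely used Algorithm 748 [4], with index at least $1.6686\ldots$, and again $k=2$ was selected as optimal in its family. Shi [10] reached $1.7282\ldots$ with inverse interpolation of higher degree. This is the largest published index known to us for the diameters of a method that uses function values only. The index $1.839\ldots$ of Alefeld, Potra, and Völker [5] belongs to modifications of the interval Newton method, which need enclosures of derivatives. Brent, Winograd, and Wolfe [7] showed that no locally convergent scheme based on function values has order above 2 per evaluation.

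The indices in [3] and [4] are lower bounds, so comparing them does not identify the best method. In the present paper we improve these bounds and construct examples that show how far they can be improved. Throughout, arithmetic is exact and there is no termination tolerance.

For the quadratic family and simple zeros of $C^3$-functions, we prove that the worst-case order is exactly the positive root of

$$t^2=(F_{k+3}-1)\,t+F_k, \tag{3}$$

where $F_0=0,\ F_1=1,\ldots$ are the Fibonacci numbers. It is attained by $f(x)=e^x-2$ on an open set of initial intervals. Thus (2) gives the true order for $k\le2$ and for no larger $k$. The optimal choice is $k=5$, with index $(10+\sqrt{105})^{1/6}=1.6509\ldots$. On the same example this index cannot be exceeded even if $k$ is chosen anew, by any rule, in each iteration.

For the inverse cubic family and simple zeros of $C^4$-functions, the worst-case indices for $k=1,2,3$ are exactly $1.6528\ldots$, $1.7053\ldots$, and $1.7478\ldots$. So one more interpolation step in Algorithm 748 already surpasses the index of [10]. For $k\ge4$ we do not find the exact worst-case order, but we place it between $0.7\tau^{k+1}$ and $0.97\tau^{k+1}$, where

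$$\tau=1.8392\ldots,\qquad \tau^3=\tau^2+\tau+1.$$

Hence this family has no optimal member. If $(f^{-1})^{(4)}(0)\neq0$, the index tends to the larger value $1.9145\ldots$ as $k\to\infty$.

Our tools have earlier sources. Recurrences of Fibonacci type are classical for interpolatory iterations [11], and orders growing exponentially with the number of inner steps occur for interval methods in [1]. Sign patterns of errors were used for modified Regula Falsi methods by Dowell and Jarratt [8] and by Anderson and Björck [6]. The idea of building a function while the algorithm runs appears in [7].

The improved estimates are proved in §4 and the examples are given in §5. Optimality is discussed in §6. One construction is postponed to the Appendix.

## 2. Subroutines and preliminary lemmas

The algorithms store the endpoints $a<b$ of the current interval and the two endpoints $d,d'$ discarded most recently. We first restate the subroutines of [3] and [4].

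**Subroutine** *bracket*$(x)$.
Evaluate $f(x)$, and stop if it is zero. Otherwise $x$ replaces the endpoint at which $f$ has the sign of $f(x)$. The old $d$ becomes $d'$, and the replaced endpoint becomes $d$. □

**Subroutine** *Newton-Quadratic*$(i)$.
Let $P$ be the quadratic interpolating $f$ at $a,b,d$. Return the result of $i$ Newton steps for $P$, started at the endpoint where $PP''>0$ (at either endpoint if $P''=0$). □

The Newton iterates approach the zero of $P$ in $(a,b)$ monotonically, so the result lies in $(a,b)$.

**Subroutine** *Inverse-Cubic*$(i)$.
Let $H$ be the cubic with $H(f(x))=x$ for $x=a,b,d,d'$. If $H$ is defined and $H(0)\in(a,b)$, return $H(0)$. Otherwise return *Newton-Quadratic*$(i)$. □

**Subroutine** *Double-Secant*.
Let $u$ be an endpoint with the smaller value of $|f|$, and set $c=u-2f(u)/f[a,b]$. If $|c-u|\le(b-a)/2$, call *bracket*$(c)$; we then say that $c$ is *accepted*. Otherwise call *bracket*$((a+b)/2)$. □

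Let $x_*\in(a,b)$ be a simple zero and let $g$ be the local inverse of $f$. We write

$$e(x)=x-x_*,\qquad \ell(x)=-\log|e(x)|,$$

and call $\ell(x)$ the *level* of $x$. When the derivatives exist, we put

$$K=\frac{f'''(x_*)}{6f'(x_*)},\qquad J=\frac{g^{(4)}(0)\,f'(x_*)^4}{24}.$$

**Lemma 2.1.** *The following statements hold when the stored points involved are close enough to $x_*$. The terms $o(1)$ tend to zero uniformly as these points tend to $x_*$.*

(i) *If $f$ is $C^3$ near $x_*$, there is a $\Lambda\ge1$, independent of $i$, such that the output $x$ of Newton-Quadratic$(i)$ satisfies*

$$e(x)=-(K+o(1))\,e(a)e(b)e(d)+r,\qquad |r|\le\Lambda^{-1}\bigl(\Lambda(b-a)\bigr)^{2^i}. \tag{4}$$

(ii) *If $f$ is $C^4$ near $x_*$ and four points are stored, then Inverse-Cubic returns $x=H(0)$, and*

$$e(x)=-g[y_1,y_2,y_3,y_4,0]\,y_1y_2y_3y_4=-(J+o(1))\,e(a)e(b)e(d)e(d'), \tag{5}$$

*where $y_1,\ldots,y_4$ are the values of $f$ at the stored points.*

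(iii) *Let $f$ be $C^1$ near $x_*$, and let $v$ be either endpoint before a call of Double-Secant. The new interval has length at most $3|e(v)|$. If $|e(v)|\le(b-a)/10$, then $u=v$ and $c$ is accepted. Whenever $c$ is accepted, the new endpoints are $u$ and $c$, with $e(c)=-(1+o(1))e(u)$, and the new stored points satisfy*

$$\tfrac12\le|e(a)/e(b)|\le2,\qquad (b-a)^3\le5\,|e(a)e(b)e(d)|. \tag{6}$$

*Proof.* (i) The interpolation error formula gives $P(x_*)=f[a,b,d,x_*]\,e(a)e(b)e(d)$, and $P'=f'(x_*)+o(1)$ on $[a,b]$. Hence the zero of $P$ in $(a,b)$ satisfies (4) with $r=0$. Since $P''$ is bounded, a Newton step turns a distance $h$ from this zero into a distance at most $\Lambda h^2$.

(ii) Formula (5) for $x=H(0)$ is the interpolation error formula for $g$. It gives $|e(x)|=o(\min\{|e(a)|,|e(b)|\})$, so $x\in(a,b)$.

(iii) We have $e(c)=e(u)\bigl(1-2f[u,x_*]/f[a,b]\bigr)=-(1+o(1))e(u)$, so $x_*$ lies between $u$ and $c$. Whether or not $c$ is accepted, the new length is at most

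$$|c-u|\le2|f(v)/f[a,b]|\le3|e(v)|.$$

If $|e(v)|\le(b-a)/10$, then $|f|$ is smaller at $v$ than at the other endpoint, and the same inequality shows that $c$ is accepted. An accepted $c$ replaces an endpoint $d$ with $|e(d)|\ge|d-c|\ge|c-u|$, and (6) follows. □

**Lemma 2.2.** *Let $M$ be a nonnegative square matrix whose first row and first column are positive, with spectral radius $\rho>1$. Let $X_n$ be vectors, nonnegative for large $n$, whose first components $L_n$ tend to infinity.*

(i) *If $X_{n+1}\ge MX_n-O(1)$ componentwise, then $\liminf L_n/\rho^n>0$.*

(ii) *If $X_{n+1}\le MX_n+O(\log n)$ componentwise, then $L_n=O(\rho^n)$.*

*Proof.* The matrix is irreducible, so it has a positive left eigenvector $v$ for $\rho$. Put $\Phi_n=vX_n$. In case (i), $\Phi_{n+1}-C\ge\rho(\Phi_n-C)$ for a suitable $C$, and $\Phi_n\to\infty$. Hence $\liminf\Phi_n/\rho^n>0$. Since the first row is positive, $L_{n+1}\ge c\Phi_n-O(1)$ for some $c>0$. In case (ii), divide $\Phi_{n+1}\le\rho\Phi_n+O(\log n)$ by $\rho^{n+1}$ and sum. □

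Put $p_j=F_{j+3}-1$ and $q_j=F_j$. Then $(p_0,q_0)=(1,0)$, $(p_1,q_1)=(2,1)$, and

$$p_j=p_{j-1}+p_{j-2}+1,\qquad q_j=q_{j-1}+q_{j-2},\qquad p_j+q_j\le2^{j+1}. \tag{7}$$

Our last lemma is used in §6.

**Lemma 2.3.** *Let $\beta=(10+\sqrt{105})^{1/6}$ and $\theta=\sqrt{105}-10$. For $k\ge1$ and $0\le t\le1$,*

$$p_k+\theta+q_kt\le\beta^{k+1}(1+\theta t), \tag{8}$$

*with equality if and only if $k=5$.*

*Proof.* For $k=5$ equality holds because $\beta^6=20+\theta$ and $\beta^6\theta=5$. For other $k$ it suffices to check $t=0$ and $t=1$. In the following table the first two rows are rounded up and the last is rounded down.

| $k$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| $p_k+\theta$ | 2.247 | 4.247 | 7.247 | 12.247 | 33.247 |
| $(p_k+q_k+\theta)/(1+\theta)$ | 2.604 | 4.208 | 7.416 | 12.228 | 33.079 |
| $\beta^{k+1}$ | 2.725 | 4.499 | 7.428 | 12.264 | 33.426 |

For $k\ge7$ we use induction. By (7), the left side of (8) exceeds the sum of its two predecessors by $1-\theta<1$. The right side does so by at least $\beta^6(\beta^2-\beta-1)>1.5$. □

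## 3. Algorithms

Fix $0<\mu<1$ and $k\ge1$.

**Algorithm $Q_k$.**

Q.1 call *bracket*$(a-f(a)/f[a,b])$;
For $n=1,2,\ldots$, denote the current interval by $[a_n,b_n]$ and do:
Q.2 for $j=1,\ldots,k$, set $x_j=$ *Newton-Quadratic*$(j+1)$ and call *bracket*$(x_j)$;
Q.3 call *Double-Secant*;
Q.4 if $b-a\ge\mu(b_n-a_n)$, call *bracket*$((a+b)/2)$. □

**Algorithm $C_k$.**

The same as $Q_k$, with *Inverse-Cubic*$(j+1)$ in step Q.2. □

Algorithm $Q_k$ is Algorithm 3 of [3]. Algorithms $C_1$ and $C_2$ are the two methods of [4], and $C_2$ is the one known as Algorithm 748. For any $f$, an iteration costs at most $k+2$ evaluations and gives $\varepsilon_{n+1}\le\max\{\mu,\frac12\}\varepsilon_n$.

Put $L_n=-\log\varepsilon_n$. The *order* of an infinite run is the R-order of its diameters, namely $\liminf L_n^{1/n}$ (see [9]). The *worst-case order* of $Q_k$ is the infimum of the orders of its infinite runs that converge to a simple zero near which $f$ is $C^3$. For $C_k$ we require $C^4$ instead. Late iterations will be seen to cost $k+1$ evaluations, so the *efficiency index* is the $(k+1)$st root of the order.

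Within a fixed iteration, let $x_0,x_{-1},x_{-2}$ be the last three points evaluated before $x_1$, the most recent first. Just after its evaluation, $x_j$ is an endpoint, and we denote the other endpoint by $\bar x_j$.

**Lemma 3.1.** *When $x_j$ is computed,*

$$\{a,b,d\}=\{x_{j-1},x_{j-2},\bar x_{j-2}\},\qquad \{a,b,d,d'\}=\{x_{j-1},x_{j-2},x_{j-3},\bar x_{j-3}\}.$$

*Proof.* After a call of *bracket*$(x)$, the set $\{a,b,d\}$ consists of $x$ and the two previous endpoints. Apply this once for the first equality and twice for the second. □

The estimate (2) uses the accuracy of $x_{j-1}$ only. Lemma 3.1 shows that $x_{j-2}$ is always a node as well. The remaining node may be old, and the true order depends on how old it is.

## 4. Convergence results

Let $\rho_k$ be the positive root of (3). It is the spectral radius of $\begin{pmatrix}p_k&q_k\\1&0\end{pmatrix}$.

**Theorem 4.1.** *Suppose that an infinite run of $Q_k$ converges to a simple zero near which $f$ is $C^3$. Then*

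$$\varepsilon_{n+1}=O(\varepsilon_n^{p_k}\varepsilon_{n-1}^{q_k}), \tag{9}$$

*all late iterations use $k+1$ evaluations, and the order is at least $\rho_k$.*

*Proof.* At the start of iteration $n$ we have $d\in[a_{n-1},b_{n-1}]$. Hence (4) gives $e(x_1)=O(\varepsilon_n^2\varepsilon_{n-1})$. Also $|e(x_0)|\le\varepsilon_n$, and $|e(\bar x_j)|\le\varepsilon_n$ for $j\ge0$. By Lemma 3.1 and (4),

$$e(x_j)=O\bigl(|e(x_{j-1})e(x_{j-2})|\,\varepsilon_n+\varepsilon_n^{2^{j+1}}\bigr),\qquad 2\le j\le k.$$

Induction with (7) yields $e(x_j)=O(\varepsilon_n^{p_j}\varepsilon_{n-1}^{q_j})$. After step Q.3 the length is at most $3|e(x_k)|=o(\varepsilon_n)$. So the bisection is eventually skipped and (9) holds. Now apply Lemma 2.2(i) to $(L_n,L_{n-1})^T$. □

For $C_k$ we use the abbreviations

$$l_j=\ell(x_j),\qquad w_j=\ell(\bar x_j),\qquad s_j=\operatorname{sgn}e(x_j).$$

By the definition of *bracket*,

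$$w_j=w_{j-1}\ \text{ if } s_j=s_{j-1},\qquad w_j=l_{j-1}\ \text{ if } s_j\ne s_{j-1}. \tag{10}$$

Define the row vectors $v_0=(1,0,0)$, $v_1=(2,1,1)$, $v_2=(4,1,2)$, and

$$v_j=v_{j-1}+v_{j-2}+v_{j-3}+v_0,\qquad j\ge3.$$

Thus $v_3=(8,2,3)$, $v_4=(15,4,6)$, $v_5=(28,7,11)$, and $v_6=(52,13,20)$. Let $M_k$ be the matrix with rows $v_k,v_{k-1},v_0$, and let $\sigma_k$ be its spectral radius. The characteristic polynomials for $k=1,2,3$ are

$$t^3-2t^2-2t,\qquad t^3-5t^2+1,\qquad t^3-9t^2-3t-1,$$

so that $\sigma_1=1+\sqrt3$, $\sigma_2=4.9593\ldots$, and $\sigma_3=9.3329\ldots$.

**Theorem 4.2.** *Suppose that an infinite run of $C_k$ converges to a simple zero near which $f$ is $C^4$. Then all late iterations use $k+1$ evaluations, and the order is at least $\sigma_k$. Moreover, $\sigma_k\ge0.7\tau^{k+1}$ for $k\ge4$.*

*Proof.* Consider a late iteration. By (5), the error of each of $x_1,\ldots,x_k$ is of smaller order than the errors of both preceding endpoints. By Lemma 2.1(iii), $u=x_k$, the point $c$ is accepted, and the bisection is skipped. Hence $x_{-2},x_{-1},x_0$ are the points $x_{k-1},x_k,c$ of the previous iteration, and

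$$s_0=-s_{-1},\qquad l_{-1},\,l_0,\,w_0,\,w_1=L_n+O(1),\qquad L_{n+1}=l_k+O(1). \tag{11}$$

Let $J_j$ be the factor $J+o(1)$ in (5) for $x=x_j$. It is bounded, and it is nonzero because the run is infinite. The points $x_{j-3}$ and $\bar x_{j-3}$ lie on opposite sides of $x_*$. So Lemma 3.1 gives, for $1\le j\le k$,

$$l_j=l_{j-1}+l_{j-2}+l_{j-3}+w_{j-3}-\log|J_j|, \tag{12}$$

$$s_j=s_{j-1}s_{j-2}\operatorname{sgn}J_j. \tag{13}$$

Since the intervals are nested,

$$w_{-2},\,w_{-1}\ge L_{n-1},\qquad w_j\ge L_n\quad(0\le j\le k). \tag{14}$$

Put $E_n=l_{-2}$ and $X_n=(L_n,E_n,L_{n-1})^T$. From (11), (12), and (14) we get $l_j\ge v_jX_n-O(1)$ for $0\le j\le k$. As $E_{n+1}=l_{k-1}$, it follows that

$$X_{n+1}\ge M_kX_n-O(1), \tag{15}$$

and Lemma 2.2(i) applies.

Finally, $\sigma_k$ is at least the first entry of $v_k$, which is a diagonal entry of $M_k$. For $k=4,5,6$ these entries are $15,28,52$, while $0.7\tau^{k+1}$ is less than $14.8,\ 27.2,\ 49.9$, respectively. The recurrence for $v_k$ extends the inequality to all larger $k$. □

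**Corollary 4.3.** *Under the assumptions of Theorem 4.2, suppose that in all late iterations $s_1=\cdots=s_k$ and $-\log|J_j|=O(\log n)$. Then the order is exactly $\sigma_k$.*

*Proof.* By (10) and (11), equality holds in (14) up to $O(1)$. Hence equality holds in (15) up to $O(\log n)$, and Lemma 2.2(ii) applies. □

## 5. Examples

We begin with the quadratic family. When $K>0$, one endpoint stays fixed during all of step Q.2. With §6 in mind, we allow iteration $n$ to use an arbitrary number $k_n\ge1$ of interpolation steps.

**Lemma 5.1.** *Let $f$ be $C^3$ near the simple zero $x_*$, with $K>0$. There is a $\delta>0$, depending only on $f$ and $\mu$, with the following property. Suppose that at the start of some iteration $n_0$ we have $x_*\in(a,b)$ and*

$$|e(a)|,\,|e(b)|,\,|e(d)|\le\delta,\qquad (b-a)^4\le\delta\,|e(a)e(b)e(d)|. \tag{16}$$

*Then the run is infinite. Each iteration $n\ge n_0$ uses $k_n+1$ evaluations and keeps one of $a_n,b_n$ as an endpoint until its last evaluation. Moreover, for a suitable $C_0\ge0$, the numbers $\lambda_n=\max\{\ell(a_n),\ell(b_n)\}+C_0$ satisfy*

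$$\lambda_{n+1}\le p_{k_n}\lambda_n+q_{k_n}\lambda_{n-1},\qquad n>n_0. \tag{17}$$

*Proof.* Consider an iteration $n$ that starts with (16), and write $k=k_n$. Let $\pi_j$ be the value of $|e(a)e(b)e(d)|$ when $x_j$ is computed. The remainder $r$ in (4) is then at most $\nu_j=\Lambda^{-1}(\Lambda\varepsilon_n)^{2^{j+1}}$ in absolute value. We claim that, if $\delta$ is small, then for every $j$

$$\nu_j\le\Lambda^3\delta\pi_j,\qquad \tfrac12K\pi_j\le|e(x_j)|\le2K\pi_j, \tag{18}$$

and $x_j$ lies on the same side of $x_*$ as the current $d$.

Since $e(a)e(b)<0$, the first inequality in (18) implies the other assertions, by (4). For $j=1$ that inequality follows from (16). Suppose it holds for $j$. The next nodes are obtained by exchanging $d$ for $x_j$, so $\pi_{j+1}\ge K\pi_j^2/(2\delta)$. Therefore

$$\nu_{j+1}=\Lambda\nu_j^2\le\Lambda^7\delta^2\pi_j^2\le\Lambda^3\delta\pi_{j+1},$$

provided that $2\Lambda^4\delta^2\le K$. This proves the claim, with $\delta$ independent of $k$.

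Each $x_j$ replaces the endpoint on its own side, and that endpoint becomes $d$. So $x_1,\ldots,x_k$ all lie on one side of $x_*$, and the opposite endpoint $\bar x\in\{a_n,b_n\}$ does not move. By (18), $|e(x_k)|\le2K\delta^2|e(\bar x)|$. For small $\delta$, Lemma 2.1(iii) shows that $u=x_k$, that $c$ is accepted, and that

$$\varepsilon_{n+1}\le6K\delta^2|e(\bar x)|.$$

Thus the bisection is skipped, the new $d$ is $\bar x$, and (16) holds again because of (6). None of the evaluated points equals $x_*$. By induction, all this holds for every $n\ge n_0$.

Choose $C_0\ge0$ with $2C_0\ge\log(4/K)$, and put $\ell'=\ell+C_0$. By (18), $\ell'(x_j)+\log2$ is at most the sum of $\ell'$ over the three nodes. For $n>n_0$, the point $d$ at the start of the iteration is $a_{n-1}$ or $b_{n-1}$. Hence $\ell'(x_0)\le\lambda_n$ and

$$\ell'(x_1)+\log2\le2\lambda_n+\lambda_{n-1},$$

$$\ell'(x_j)+\log2\le\ell'(x_{j-1})+\ell'(x_{j-2})+\lambda_n,\qquad j\ge2.$$

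By (7), $\ell'(x_k)+\log2\le p_k\lambda_n+q_k\lambda_{n-1}$. By (6), $\lambda_{n+1}\le\ell'(x_k)+\log2$. This proves (17). □

Condition (16) is mild, as the next lemma shows.

**Lemma 5.2.** *Let $f$ be $C^3$ near the simple zero $x_*$, and let $\delta>0$.*

(i) *If an infinite run of $Q_k$ converges to $x_*$ and accepts $c$ infinitely often, then (16) holds at the start of some iteration.*

(ii) *Let $f'(x_*)f''(x_*)>0$. If $h=x_*-a>0$ is small enough and $0<b-x_*<h^2$, then (16) holds after step Q.1. The mirror statement holds if $f'(x_*)f''(x_*)<0$.*

*Proof.* Part (i) follows from (6), since late iterations skip the bisection. In (ii), the point $z$ evaluated in Q.1 has error

$$e(z)=\frac{f[a,b,x_*]}{f[a,b]}\,e(a)e(b).$$

This is negative and of exact order $h\,e(b)$. The new interval $[z,b]$ has length $(1+o(1))e(b)$, and $d=a$. Hence

$$\frac{(b-z)^4}{|e(z)e(b)e(a)|}=O\!\left(\frac{e(b)^2}{h^2}\right)=O(h^2).\qquad\square$$

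**Theorem 5.3.** *For every $k\ge1$, the worst-case order of $Q_k$ is $\rho_k$. If $f$ is $C^3$ near a simple zero with $K>0$, this is the order of every infinite run that converges to that zero and accepts $c$ infinitely often. For $f(x)=e^x-2$ it is attained on a nonempty open set of initial intervals.*

*Proof.* Theorem 4.1 gives the lower bound. For the runs in question, Lemmas 5.1 and 5.2 give (17). Lemma 2.2(ii) then yields $L_n\le\lambda_n=O(\rho_k^n)$. □

We turn to the inverse cubic family, and first treat the case $J\ne0$. Let $T=7.0174\ldots$ be the largest root of $T^4-7T^3-T+1=0$, and put $\eta=T^{1/3}=1.9145\ldots$.

**Theorem 5.4.** *Let $f$ be $C^4$ near the simple zero $x_*$, with $J\neq0$, and consider an infinite run of $C_k$ converging to $x_*$.*

(i) *If $k=1$, the order is $\sigma_1$.*

(ii) *If $k=2$, the order is either $\sigma_2$ or the real root $5.2278\ldots$ of $t^3-5t^2-t-1$.*

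(iii) *For every $k$, the order lies between $c_1\eta^k$ and $c_2\eta^k$, where $c_1,c_2>0$ are absolute constants.*

*For $f(x)=\sin x-\frac12$ and $k=1,2$, there is a nonempty open set of initial intervals whose runs are infinite and have order $\sigma_k$.*

*Proof.* Here $\log|J_j|=O(1)$, so (i) follows from Corollary 4.3. Put $t_j=s_j\operatorname{sgn}J$. In late iterations, (11) and (13) give

$$t_0=-t_{-1},\qquad t_j=t_{j-1}t_{j-2}\quad(1\le j\le k). \tag{19}$$

(ii) By (19), $t_1=-1$ and $t_2=t_{-1}$. Since $t_{-1}$ is the previous $t_2$, the sign $t_2$ is the same in all late iterations. If $t_2=-1$, Corollary 4.3 gives the order $\sigma_2$. If $t_2=1$, then $w_2=l_1$, so that $w_{-1}=E_n$ and $w_{-2}=L_{n-1}+O(1)$. Now (12) gives

$$X_{n+1}=\begin{pmatrix}4&2&1\\2&1&1\\1&0&0\end{pmatrix}X_n+O(1),$$

and Lemma 2.2 gives the second value.

(iii) By (19), the signs $t_j$ run periodically through $-1,-1,1$. So $t_j=t_{j-1}$ in exactly one residue class modulo 3. By (10) and (12),

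$$l_j=l_{j-1}+l_{j-2}+l_{j-3}+l_{j-4}+O(1),\qquad 5\le j\le k, \tag{20}$$

except that in one residue class $l_{j-4}$ is replaced by $l_{j-5}$.

Without the term $O(1)$, this recurrence has a positive solution that is multiplied by $T$ every three steps. Indeed, with $z=1/T$, three consecutive terms ending in the exceptional class are

$$A_1=z+z^2A_3,\qquad A_2=A_1+z,\qquad A_3=\frac{1-3z}{1+2z^2}.$$

Their sum is 1, so the first two equations of the recurrence hold. The third, $A_3=A_2+A_1+zA_3+zA_1$, reduces to $1-7z-z^3+z^4=0$.

For a large constant $C$, the sequences $l_j+C$ and $l_j-C$ are a subsolution and a supersolution of the same recurrence. Since $l_{-2},w_{-2},w_{-1}\le L_n+O(1)$, formulas (11) and (12) show that $L_n\le l_j\le26L_n$ for $0\le j\le\min\{k,4\}$ and large $n$. Comparison with multiples of the positive solution gives $c_1\eta^k\le L_{n+1}/L_n\le c_2\eta^k$ for large $n$.

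Finally, let $f(x)=\sin x-\frac12$ and $x_*=\pi/6$. Then $f''(x_*)\ne0$, $K=-\frac16$, and $J>0$. Take a short initial interval as in Lemma 5.2(ii). The very first $x_1$ comes from *Newton-Quadratic*, because $d'$ does not yet exist. By (4) and (16), $e(x_1)$ is nonzero, is much smaller than the errors of both endpoints, and has the sign opposite to that of $e(d)$. Thus $s_1=-s_0$.

All stored points are close to $x_*$, so Lemma 2.1(ii) and (iii) govern every later step. Hence the run is infinite and the sign rules hold from then on. For $k=2$ they give $t_2=t_1t_0=-1$ in the first iteration, and therefore in all iterations. □

By (19), three consecutive interpolation points of a late iteration cannot lie on one side of the zero when $J\ne0$. Our examples for $k\ge3$ therefore have $J=0$. The following lemma is proved in the Appendix.

**Lemma 5.5.** *For each $k\ge3$ there are an $f\in C^4[0,1]$ with $f'>0$ and an infinite run of $C_k$ such that, in all late iterations,*

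$$s_2=s_3=\cdots=s_k,\qquad -\log|J_j|=O(\log n)\quad(1\le j\le k).$$

*For $k=3$ we have in addition $s_1=s_2$.*

**Theorem 5.6.** *The worst-case order of $C_k$ equals $\sigma_k$ for $k=1,2,3$. For $k\ge4$ it lies between $0.7\tau^{k+1}$ and $0.97\tau^{k+1}$.*

*Proof.* The lower bounds are given by Theorem 4.2. Equality follows from Theorem 5.4 for $k\le2$, and from Lemma 5.5 and Corollary 4.3 for $k=3$.

Let $k\ge4$ and take the run of Lemma 5.5. We write $\simeq$ and $\lesssim$ for relations that hold up to $o(L_n)$. By Theorem 4.2, $\log n=o(L_n)$. By (10),

$$w_2=w_3=\cdots=w_k\le l_1. \tag{21}$$

In particular $w_{-2}=w_{-1}$, and we call this number $W_n$. From (11) and (12),

$$l_j\simeq v_j\,(L_n,E_n,W_n)^T,\qquad 1\le j\le4. \tag{22}$$

Both $l_j$ and $w_j$ are nondecreasing in $j$, up to $O(1)$. So (12) gives

$$l_{k-1}\lesssim\tfrac32(l_{k-2}+l_{k-3})+w_{k-3}\lesssim\tfrac32(l_k-l_{k-1}),$$

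that is, $E_{n+1}\lesssim\frac35L_{n+1}$. By (22), $l_4-6l_1\simeq3L_n-2E_n$, which is positive. Hence $W_{n+1}\le l_1\lesssim\frac16L_{n+1}$.

We insert $E_n\lesssim\frac35L_n$ and $W_n\lesssim\frac16L_n$ in (22), and use (12) and (21) for $j=5$. Up to $o(1)$, the ratios $l_j/L_n$ for $j=1,\ldots,\min\{k,5\}$ are then at most

$$\tfrac{83}{30},\qquad\tfrac{74}{15},\qquad9.7,\qquad18.4,\qquad35.8.$$

Put $h_j=\limsup_n l_j/L_n+1.4$. By (12) and (21), $h_j\le h_{j-1}+h_{j-2}+h_{j-3}$ for $5\le j\le k$. Also

$$h_3\le11.1<0.97\tau^4,\qquad h_4\le19.8<0.97\tau^5,$$

and $h_5\le37.2<0.97\tau^6$ if $k\ge5$. By induction $h_k\le0.97\tau^{k+1}$. Therefore $\limsup L_{n+1}/L_n\le0.97\tau^{k+1}$. □

## 6. Discussion

We can now settle the question of optimality raised in [3, §6]. The answer holds for a wider class of procedures than the one considered there.

**Theorem 6.1.** *Let $\beta=(10+\sqrt{105})^{1/6}=1.6509\ldots$.*

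(i) *The worst-case efficiency index of $Q_k$ equals $\beta$ for $k=5$ and is smaller for every other $k$.*

(ii) *Let $f$ be $C^3$ near a simple zero with $K>0$ and $f''(x_*)\ne0$, for instance $f(x)=e^x-2$. There is a nonempty open set of initial intervals with the following property. However the numbers $k_n\ge1$ of quadratic steps are chosen, the run is infinite, and for some constant $C$ the interval after $N$ evaluations has length at least $\exp(-C\beta^N)$ for all $N$.*

(iii) *The worst-case efficiency index of $C_k$ is less than $\tau$ for every $k$, and tends to $\tau$ as $k\to\infty$.*

*Proof.* (i) Put $t=1/\rho_k$ in (8). The left side becomes $\rho_k+\theta=\rho_k(1+\theta t)$. So $\rho_k\le\beta^{k+1}$, with equality exactly for $k=5$. Now use Theorem 5.3.

(ii) Take the intervals of Lemma 5.2(ii), so that Lemma 5.1 applies with $n_0=1$. The numbers $\lambda_n$ are positive and nondecreasing. By (17) and (8) with $t=\lambda_{n-1}/\lambda_n$,

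$$\lambda_{n+1}+\theta\lambda_n\le\beta^{k_n+1}(\lambda_n+\theta\lambda_{n-1}).$$

Hence $\lambda_n\le C\beta^{N_n}$, where $N_n$ is the number of evaluations made before iteration $n$. For $N_n\le N<N_{n+1}$, one of $a_n,b_n$ is still an endpoint. So the length is at least $\exp(-\lambda_n)$.

(iii) This follows from Theorem 5.6 and the values of $\sigma_1,\sigma_2,\sigma_3$. □

Table 6.1 lists the indices given by our formulas, truncated to four decimals.

**Table 6.1.** Worst-case efficiency indices

| $k$ | $Q_k$, bound of [3] | $Q_k$, exact | $C_k$ |
|---|---|---|---|
| 1 | 1.5537 | 1.5537 | 1.6528 |
| 2 | 1.6180 | 1.6180 | 1.7053 |
| 3 | 1.5755 | 1.6423 | 1.7478 |
| 4 | 1.5203 | 1.6504 | $\ge$ 1.7717 |
| 5 | 1.4702 | 1.6509 | $\ge$ 1.7829 |
| 6 | 1.4275 | 1.6496 | $\ge$ 1.7919 |
| $\to\infty$ | 1 | 1.6180 | 1.8392 |

The ceilings $\beta$ and $\tau$ apply to these two families and not to all enclosing methods. They are also asymptotic. For $\mu=\frac12$, the general guarantee is one halving per $k+2$ evaluations, so a larger $k$ need not be preferable at a fixed precision. The exact worst-case order of $C_k$ for $k\ge4$ remains open.

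## 7. Appendix

Here we prove Lemma 5.5. Let $x_*\in(0,1)$ be irrational, and start $C_k$ on $[0,1]$. We build the inverse function

$$g(y)=x_*+y+y^4G(y)$$

during the run, beginning with $G=0$. Put $\|\psi\|=\max_{0\le i\le4}\sup_y|y^i\psi^{(i)}(y)|$. Fix a $C^\infty$-function $\varphi$ with support in $(\frac12,2)$ that equals 1 on $[\frac34,\frac32]$. Note that $\|\varphi(\cdot/y_0)\|=\|\varphi\|$ for $y_0\neq0$.

Let $\kappa>0$ be small. Each point $z$ requested by the algorithm will have a *target* $\gamma(z)$, specified below. The targets satisfy $0<|\gamma(z)|\le3\kappa$ and tend to zero.

*Construction of the function.* Suppose that the $N$th requested point $z$ is rational. Let $y_0=g^{-1}(z)\ne0$ for the current $g$. Call $z$ *fresh* if the interval between $0$ and $2y_0$ contains no value reported earlier and meets the support of no earlier term of $G$. If $z$ is fresh, add $\gamma(z)\varphi(y/y_0)$ to $G$.

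In either case, add one more smooth term so that $g^{-1}(z)$ becomes rational, and report this number as $f(z)$. We take this term to have norm at most $\kappa2^{-N}$, to be supported between $y_0/2$ and $2y_0$, and to vanish at all values reported earlier. A narrow bump at $g^{-1}(z)$ of suitable height will do, since $z$ differs from all earlier points.

The terms of the first kind have disjoint supports, so $\|G\|=O(\kappa)$ at every stage. If $\kappa$ is small, it follows inductively that all supports lie in $[-4,4]$ and that $|g'-1|\le0.1$. In particular, $g$ remains invertible and $f(z)/y_0\in[\frac34,\frac32]$.

The algorithm computes its points by rational operations. Hence all requested points are rational, and the run is infinite. The series for $G$ converges in the norm $\|\cdot\|$, so the series for $y^4G(y)$ converges in $C^4$. Thus $f=g^{-1}$ is a $C^4$-function with $f'>0$ that takes all the reported values.

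*The factors $J_j$.* The proof of Theorem 4.2 applies to this $f$. It shows that late evaluated points have errors of strictly decreasing orders of magnitude, except that $e(x_0)/e(x_{-1})\to-1$. In particular, each late point is much closer to $x_*$ than all earlier points on its side, and so it is fresh. Therefore $G(f(z))=\gamma(z)+O(2^{-N})$.

For the values $y_1,\ldots,y_4$ of $f$ at the nodes we have

$$g[y_1,y_2,y_3,y_4,0]=\sum_{i=1}^4G(y_i)\prod_{r\ne i}\Bigl(1-\frac{y_r}{y_i}\Bigr)^{-1}.$$

Consider the nodes for $x_j$ given by Lemma 3.1. If $j\ne3$, then $\bar x_{j-3}$ is much farther from $x_*$ than the other three. Its weight in the sum tends to 1, and the other weights tend to 0. If $j=3$, the farthest nodes are $x_{-1}$ and $x_0$, whose weights both tend to $\frac12$, and the other weights tend to 0. The targets of the nodes in iteration $n$ will be of exact order $1/n$, and $f'(x_*)=1$. Hence

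$$J_j=\gamma(\bar x_{j-3})+o(1/n)\quad(j\ne3),\qquad J_3=\tfrac12\bigl(\gamma(x_{-1})+\gamma(x_0)\bigr)+o(1/n). \tag{23}$$

*Choice of the targets.* Let $n\ge2$. When the point $x_k$ of iteration $n-1$ is requested, we know $s_k$ and the targets of $\bar x_{k-1}$ and $\bar x_k$ in that iteration. Put

$$\hat s_1=-\operatorname{sgn}\gamma(\bar x_{k-1}),\qquad \hat s_2=-\hat s_1\,s_k\operatorname{sgn}\gamma(\bar x_k). \tag{24}$$

Let $\omega=\hat s_2$ if $k\ge4$, and $\omega=-\hat s_2$ if $k=3$. Assign targets as follows.

- This point $x_k$, and the point evaluated in the following step Q.3, each get the target $3\hat s_1\kappa/n$ if its error has sign $\hat s_1$, and $\omega\kappa/n$ otherwise.
- The points $x_1,\ldots,x_{k-1}$ of iteration $n$ get the target $\omega\kappa/n$.
- A point covered by neither rule gets the target $\kappa/N$. Since late iterations skip the bisection, there are only finitely many such points.

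*The signs.* Consider a late iteration $n$. By (23), $|J_j|$ is of exact order $1/n$, so $-\log|J_j|=O(\log n)$. By (11), (13), (23), and (24), we have $s_1=\hat s_1$ and $s_2=\hat s_2$.

The points $x_{-1}$ and $x_0$ lie on opposite sides of $x_*$. So $J_3$ has the sign of $3s_1+\omega$, which is $s_1$, and (13) gives $s_3=s_2$. The point $x_1$ replaces the endpoint with target $3s_1\kappa/n$. Consequently $\bar x_1,\ldots,\bar x_k$ all have the target $\omega\kappa/n$.

If $k\ge4$, then $\operatorname{sgn}J_j=\omega=s_2$ for $4\le j\le k$, and (13) gives $s_j=s_2$ by induction. If $k=3$, then $\omega=-s_2$ and $s_3=s_2$. So (24) yields $\hat s_1=\hat s_2$ for the next iteration, and $s_1=s_2=s_3$ holds in all later iterations. □
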